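# Database Reformulation with a View-Size Oracle: Lower Bounds and an Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Database reformulation asks for materialized views that fit a storage limit $L$ and support an equivalent rewriting of a query. For a conjunctive query with $m$ subgoals and no self-joins, Chirkova and Genesereth search through about $2^m$ views, whose sizes come from an oracle. We prove unconditionally that this cost cannot be reduced by more than a polynomial factor. The bound holds for star joins and for randomized algorithms that may exceed $L$ by any constant factor. The oracle may count and sample the answers of arbitrary conjunctive queries, each call being charged its length.

We then allow views of total size about $L^\alpha$. For queries without self-joins and in the absence of dependencies, every fixed $\alpha>1$ brings the base of the exponential oracle cost below 2. For snowflake joins with $\ell$ variables per arm there is a sharp threshold. Cost polynomial in $m$ and $\log L$ suffices for size $O(mL^\ell)$, while every fixed $\alpha<\ell$ requires exponential cost. For star joins the threshold is $L^2$. The snowflake results also hold under inclusion dependencies along the joins.

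## 1 Introduction

A database system can store the answers to auxiliary queries, called *views*, and answer a user query through a *rewriting* over them. *Database reformulation* [CG00, CG05] is the task of designing the views so that they fit a storage limit and make the query cheap to evaluate. The right views depend on the data, which is usually far larger than the query. A design algorithm therefore learns about the data by asking how large various views would be.

Chirkova and Genesereth [CG05] model this step by an oracle that returns view sizes instantly. For queries with $m$ subgoals and no self-joins, they state a running time of $\Theta(2^m)$ for their algorithm `cgalg`. Their *unchase* technique is meant to keep this bound in the presence of dependencies. The problem is NP-complete, but this does not show that the search is necessary. An oracle for the sizes of conjunctive queries is itself able to solve NP-complete problems, and a few exact sizes can reveal a great deal.

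**Example 1.1.** Consider the star join
$$q(V_1,\dots,V_n)\ \text{:-}\ f(U_1,\dots,U_n),\ e_1(U_1,V_1),\dots,e_n(U_n,V_n).$$
The view that covers $f$ can keep $U_i$, or it can absorb $e_i$ and keep $V_i$ instead. This gives $2^n$ choices of head.

Fix one choice $T^*$. For every other choice $T$, add to the database a separate piece in which the variables of $T$ range independently over $d$ values and the other variables have one value each. Every head other than $T^*$ now yields at least $d^n$ tuples. The head $T^*$ yields $(d+1)^n-d^n$ tuples, which is far fewer when $d$ is large.

Only one of the $2^n$ choices is good, yet $n$ oracle calls find it. The projection on $U_i$ has $2^{n-1}(d+1)-d$ tuples if $U_i\in T^*$, and $2^{n-1}(d+1)-1$ tuples otherwise. □

We ask whether such shortcuts always exist, and how much extra storage it takes to create them. We obtain the following results for a single query without self-joins and, except in the last item, without dependencies.

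- Every algorithm has oracle cost at least $2^m/m^{O(1)}$, even on star joins and even if it may exceed the limit by a factor $2^{m^{O(1)}}$. Approximating the minimum storage within a factor $N^{1-\varepsilon}$, where $N$ is the size of the database, still costs $2^{\Omega(m)}$ (Section 3).
- For small $\delta>0$, if storage $L^{1+\delta}$ is allowed, the best oracle cost lies between $2^{(1-O(\delta\log(1/\delta)))m}$ and $2^{(1-\Omega(\delta))m}$, up to polynomial factors (Section 4.1).
- On snowflake joins with $\ell$ variables per arm, an oracle that counts and samples lets us reach storage $O(mL^\ell)$ at polynomial cost. No smaller exponent can be reached at subexponential cost (Section 4.2).
- The snowflake results persist under inclusion dependencies along the joins. In contrast, under one functional dependency and cyclic inclusion dependencies, the search space of `cgalg` can miss the optimum by a factor $\Omega(\sqrt N)$ (Section 4.3).

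Our oracle accepts all conjunctive queries, but not unions or negation. The databases in the oracle lower bounds have size exponential in a polynomial of $m$. Exponential size is unavoidable, because we also let algorithms read the data. Section 3.3 gives conditional bounds for small databases.

Section 2 defines the model. Section 3 contains the lower bounds, Section 4 the algorithms, and Section 5 the remaining questions.

### Related work

Chirkova, Halevy and Suciu [CHS02] show that an optimal viewset can contain exponentially many views. That argument does not apply here, where at most $m$ views are needed. Karloff and Mihail [KM99] prove conditional inapproximability when the candidate views are listed in the input. Chirkova, Li and Li [CLL06] study minimum storage and give a compact search space for queries without self-joins. Lemma 2.1 is a form of that known reduction. We know of no earlier lower bound for view selection against an oracle for all conjunctive queries.

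The closest work in technique is by Cormode, Dickens and Woodruff [CDW21]. Using codes and one-way communication, they show that a summary of a table needs exponential space to estimate the size of a projection named afterwards. They also trade space for accuracy. Our oracle solves that estimation problem in one call, and our bound concerns the interactive search for a small projection.

Deriving oracle bounds from communication bounds is an established method [NS06, BBM12]. We use the disjointness problem of [AMS99, BJKS04]. The division into groups in Section 4.1 resembles the bound for focal families in [AH23]. The threshold in Section 4.2 is analogous to the one for $(2+\varepsilon)$-SAT [AGH17], and our algorithm is related to the random walk for 2-SAT [Pap91].

## 2 Preliminaries

### 2.1 Basic definitions

Queries, views and rewritings are safe conjunctive queries, evaluated on finite databases under set semantics. The input query $Q$ has $m$ subgoals, no constants, and no *self-joins*, meaning that no relation name occurs twice. Views may have self-joins. The *length* $|P|$ of a query $P$ is its number of argument positions. The set $\Sigma$ of dependencies is empty until Section 4.3. Logarithms are to base 2.

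Fix a database $\mathcal D$. For a set $W$ of variables of $Q$, let $c(W)$ be the number of answers of the query with head $W$ and the body of $Q$. The function $c$ is monotone. Shearer's inequality [CGFS86] says that if $W_1,\dots,W_k\subseteq W$ cover every variable of $W$ at least $r$ times, then
$$c(W)^r\le c(W_1)\cdots c(W_k).\tag{1}$$

### 2.2 Views and the oracle

A *viewset* is a set of views together with an equivalent rewriting of $Q$ that uses only these views. The *size* of a relation is its arity times its number of tuples. The size of a viewset or a database is the sum of the sizes of its relations. A viewset is *admissible* if its size on $\mathcal D$ is at most the storage limit $L\ge2$. We write $\mathrm{OPT}$ for the least size of a viewset.

An algorithm receives $Q$ and $L$. It accesses $\mathcal D$ in three ways.

- It can *count* the answers of any conjunctive query $P$, at cost $|P|$. The query may contain self-joins and constants.
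- It can *sample* a uniformly random answer of such a query, at the same cost.
- It can *read* the $j$th tuple of a stored relation, at a cost equal to the arity.

All other computation is free, so a lower bound on cost is also a lower bound on time. We charge by length because one long Cartesian product can encode many counts in a single answer.

**Definition 2.1 (Guarantee).** An algorithm has *guarantee* $(\rho,\alpha)$ if, whenever $\mathrm{OPT}\le L$, it returns a viewset of size at most $\rho L^\alpha$ with probability at least $2/3$. □

An algorithm that finds optimal reformulations in the sense of [CG05] has guarantee $(1,1)$, whatever the model of evaluation costs.

### 2.3 The search space of `cgalg`

For a set $S$ of subgoals, its *boundary* $\partial S$ consists of the variables of $S$ that are distinguished or also occur outside $S$. Let $V_S$ be the view with head $\partial S$ and the whole body of $Q$.

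For a partition $\Pi$ of the subgoals, the join of the views $V_S$, $S\in\Pi$, is an equivalent rewriting. Its expansion maps onto $Q$, and $Q$ maps into the expansion by sending each block $S$ into the body of $V_S$. This viewset has size
$$\|\Pi\|=\sum_{S\in\Pi}|\partial S|\,c(\partial S).$$

**Lemma 2.1.** *From any viewset one can compute a partition $\Pi$ such that, on every database, $\|\Pi\|$ is at most the size of the viewset.*

*Proof.* Let $R$ be the rewriting. By [CM77] there are containment mappings $g:Q\to R^{exp}$ and $h:R^{exp}\to Q$. Since $Q$ has no self-joins, $h\circ g$ is the identity. For the same reason, all occurrences in $R$ of a view $V$ induce through $h$ the same homomorphism $h_V$ from the body of $V$ to $Q$.

Assign each subgoal of $Q$ to a view atom whose expansion contains its image under $g$. Form one block for each view that receives a subgoal.

Let $S$ be the block of $V$, and let $Y\in\partial S$. The variable $g(Y)$ is distinguished or occurs in the expansions of two view atoms. Hence it instantiates a head variable $X$ of $V$, and $h_V(X)=h(g(Y))=Y$. So $V$ has at least $|\partial S|$ columns. Composing $h_V$ with the satisfying assignments of $Q$ shows that $V$ has at least $c(\partial S)$ tuples. □

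Thus $2^m$ counts, each of cost $O(|Q|)$, give guarantee $(1,1)$. The rewritings above use each view once, and any redundant view can be dropped. Our results therefore hold with or without the restrictions of [CG05] on repeated and filtering views.

## 3 Oracles and Communication

Example 1.1 shows that hiding one good view in an otherwise known database is not enough. We instead divide the database among several players, so that a view is small only if it is small for all of them.

### 3.1 Snowflake queries

For $n,\ell\ge2$, the *snowflake query* $Q_{n,\ell}$ is
$$q(Y_{1,\ell},\dots,Y_{n,\ell})\ \text{:-}\ f(Y_{1,1},\dots,Y_{n,1}),\ \bigwedge_{i\le n,\ j<\ell}e_{i,j}(Y_{i,j},Y_{i,j+1}).$$
It has $m=n(\ell-1)+1$ subgoals. The variables $Y_{i,1},\dots,Y_{i,\ell}$ form *arm* $i$. Star joins are the case $\ell=2$.

A *pattern* is a set with at most one variable from each arm. A *word* has exactly one variable from each arm. The *central block* of a word $T$ consists of $f$ and the subgoals between $f$ and the variables of $T$. Its boundary is $T$.

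Fix an integer $d\ge2$. The *piece* for a pattern $P$ is the following database. Each variable in $P$ gets a range of $d$ values, and every other variable gets one value. The ranges are disjoint. Each relation is the product of the ranges of its variables.

Suppose $\mathcal D$ is a union of pieces for $P_1,\dots,P_M$ on disjoint sets of values. Since the query is connected, every nonempty $W$ satisfies
$$c(W)=\sum_{a=1}^M d^{|P_a\cap W|}.\tag{2}$$

**Lemma 3.1.**

1. *From any viewset for $Q_{n,\ell}$ one can compute a word $T$ such that, on every database, $c(T)$ is at most the size of the viewset.*
2. *On a union of $M$ pieces, $\mathrm{OPT}\le n\,c(T)+2mMd$ for every word $T$.*

*Proof.* For part 1, apply Lemma 2.1 and let $S$ be the block containing $f$. Follow each arm from $f$ for as long as its subgoals lie in $S$. The variables reached form a word $T\subseteq\partial S$.

For part 2, use the central block of $T$ and make every other subgoal a block of its own. By (2), each of the latter blocks contributes at most $2Md$. □

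### 3.2 The lower bound

In the *disjointness problem*, $p$ players hold sets $A_1,\dots,A_p\subseteq\{1,\dots,K\}$, one each. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. The players must decide which case holds by writing on a shared blackboard.

Every randomized protocol with error at most $1/3$ writes $\Omega(K/p^2)$ bits [BJKS04]. Public coins save at most $O(\log(pK))$ bits [New91], which is negligible for our parameters.

For $1\le\alpha<\ell$, and with $0^0=1$, put
$$\beta(\alpha,\ell)=\Big(\frac{\ell}{\alpha}\Big)^{1/\alpha}\Big(\frac{1-1/\alpha}{1-1/\ell}\Big)^{1-1/\alpha}.$$
Its logarithm is the relative entropy between coins of biases $1/\alpha$ and $1/\ell$. Hence $\beta(\alpha,\ell)>1$. Also $\beta(1,\ell)=\ell$.

**Theorem 3.1.** *Fix $\ell\ge2$ and $1\le\alpha<\ell$, and let $\beta=\beta(\alpha,\ell)$. For all large $n$ and all $\rho\ge1$ there is a limit $L$, with $\log L=O(n(n+\log\rho))$, for which the following holds. Every algorithm with guarantee $(\rho,\alpha)$ on $Q_{n,\ell}$ and $L$ has worst-case cost*
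$$\Omega\Big(\frac{\beta^n}{n^4(n+\log\rho)}\Big)$$
*on the databases with $\mathrm{OPT}\le L$.*

*Proof.* We build a protocol for disjointness from the algorithm.

*Step 1: a code.* Call two words *close* if they share more than $(n-1)/\alpha$ variables. The number $X$ of variables that a random word shares with a fixed word is binomial with parameters $n$ and $1/\ell$.

Let $r=\lceil n/\alpha\rceil$. The Chernoff bound gives $\Pr[X\ge r]\le\beta^{-n}$. Closeness implies $X\ge r-1$, and $\Pr[X=r-1]\le n\ell\Pr[X=r]$. So the two words are close with probability at most $2n\ell\beta^{-n}$.

Put
$$K=\lfloor\beta^n/(2n\ell)\rfloor,\qquad p=\lceil n\log\ell\rceil+2,$$
and choose words $C_1,\dots,C_K$ independently and uniformly. A fixed word is close to $C_a$ for at least $p$ indices $a$ with probability at most
$$\binom Kp K^{-p}\le \frac1{p!}\le2^{1-p}<\ell^{-n}.$$
There are $\ell^n$ words. We can therefore fix $C_1,\dots,C_K$ so that every word is close to $C_a$ for at most $p-1$ indices $a$.

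*Step 2: the database.* Put
$$Z=3mp\ell^n,\qquad d=\lfloor\rho Z^\alpha\rfloor+1,\qquad L=Z\,d^{(n-1)/\alpha}.$$
Then $\rho L^\alpha<d^n$.

Player $j$ builds a piece for every word that is close to no $C_a$ with $a\in A_j$. The database $\mathcal D$ is the disjoint union of all these pieces, with tuples stored in the order of the players. It has at most $p\ell^n$ pieces and size at most $Zd^n$. A value is named by its player, word, variable and index, which takes $B=O(n+\log\rho)$ bits.

Suppose the sets $A_j$ are pairwise disjoint, and let $T$ be any word. At most $p-1$ players hold an index $a$ with $C_a$ close to $T$. So some player has built the piece for $T$.

Suppose instead that an index $a$ lies in all the sets. Then no piece has a word close to $C_a$, and (2) gives $c(C_a)\le p\ell^nd^{(n-1)/\alpha}$. For $n\ge\alpha+1$, Lemma 3.1(2) yields $\mathrm{OPT}\le L$.

*Step 3: simulating the oracle.* Given a conjunctive query $P$, split its body into parts that are connected through variables. A ground atom forms a part by itself. The players have disjoint values, so an assignment satisfying one part uses tuples of only one player.

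For each part, every player announces its number of answers on that player's own data. If the part has a head variable, its count on $\mathcal D$ is the sum of these numbers. Otherwise its count is their maximum, which is 0 or 1. The count of $P$ is the product of the counts of the parts. A part with $\lambda$ variables has at most $2^{B\lambda}$ answers, so the announcements take $O(pB|P|)$ bits in total.

To sample, the players first count. For each part with a head variable, they use public coins to choose a player with probability proportional to that player's count. The chosen player announces a uniformly random answer of the part.

To read a tuple, the players announce how many tuples of the relation they hold, and the owner announces the tuple. In all three cases, one unit of cost takes $O(pB)$ bits.

*Step 4: the protocol.* Suppose the algorithm has cost at most $t$ whenever $\mathrm{OPT}\le L$. All players run it with public coins, answering its calls as in Step 3. If it would exceed cost $t$, or does not return a viewset, they answer "disjoint". Otherwise they compute the word $T$ of Lemma 3.1(1). Each player writes one bit saying whether that player built the piece for $T$. They answer "disjoint" exactly when someone did.

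On disjoint sets this answer is always correct, by Step 2. On intersecting sets, with probability at least $2/3$ we have
$$c(T)\le\rho L^\alpha<d^n.$$
By (2), nobody then built the piece for $T$, and the answer is again correct.

Hence $O(pBt)+p\ge\Omega(K/p^2)$. This gives $t=\Omega(K/(p^3B))$, as claimed. □

Taking $\ell=2$ and $\alpha=1$ shows that the $2^m$ bound of [CG05] cannot be improved beyond a polynomial factor.

**Corollary 3.1.** *On star joins, guarantee $(\rho,1)$ requires cost $\Omega\big(2^m/(m^4(m+\log\rho))\big)$.*

Storing the base relations takes space at most $N$, the size of $\mathcal D$. At subexponential cost one can promise little more than this.

**Corollary 3.2.** *Fix $0<\varepsilon<1$. An algorithm that returns, with probability at least $2/3$, a viewset of size at most $N^{1-\varepsilon}\,\mathrm{OPT}$ has worst-case cost $2^{\Omega(m)}$ on snowflake queries.*

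*Proof.* Use the construction above with $\alpha=2/\varepsilon$, $\ell=\lfloor\alpha\rfloor+1$ and $\rho=1$. Then $d>Z^2$. On intersecting sets, and for $n\ge2/\varepsilon$, the returned viewset has size at most
$$(Zd^n)^{1-\varepsilon}L\le Z^2d^{\,n-\varepsilon n/2}<d^n.$$
This is all that Step 4 uses. Finally, $m=\Theta(n)$. □

### 3.3 Small databases

The same pieces give conditional bounds when the database is part of the input.

**Proposition 3.1.** *Consider star joins, with the database given explicitly and no oracle. Fix $\rho\ge1$.*

1. *For every fixed $1\le\alpha<2$, achieving guarantee $(\rho,\alpha)$ is NP-hard.*
2. *Under the randomized Strong Exponential Time Hypothesis [IP01], guarantee $(\rho,1)$ cannot be achieved in time $(2-\varepsilon)^mN^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* Take a CNF formula with $n$ variables and $M$ clauses, each on $k$ distinct variables. Identify the words of $Q_{n,2}$ with truth assignments. For each clause, build a piece for the pattern of size $k$ that falsifies it. By (2), any word $T$ with $c(T)<d^k$ satisfies the formula.

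Suppose some assignment satisfies at least $g$ literals in each clause, where $1\le g<k$. By Lemma 3.1(2), $\mathrm{OPT}\le L:=3mMd^{k-g}$. If $\alpha(k-g)<k$, some $d$ polynomial in $mM$ gives $\rho L^\alpha<d^k$. Lemma 3.1(1) then extracts a satisfying assignment from the output of the algorithm. The extraction takes polynomial time, since it needs only a containment mapping from the acyclic query $Q_{n,2}$.

Part 2 follows with $g=1$, for each fixed $k\ge3$. A clause with fewer than $k$ variables is first replaced by all its extensions to a set of $k$ variables.

For part 1 we use [AGH17]: for every $g\ge1$ and $k=2g+1$, it is NP-hard to distinguish $k$-CNF formulas that have such an assignment from unsatisfiable ones. Choose $g$ with $\alpha(g+1)<2g+1$. To make the variables in each clause distinct, take $2k$ copies of each variable and all versions of each clause on distinct copies. This preserves the promise, and a satisfying assignment is decoded by majority. □

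## 4 Reducing the Cost by Approximation

Section 3 shows that a constant factor of extra storage does not shorten the search. We now show that raising the limit to a fixed power does.

### 4.1 Arbitrary queries without self-joins

**Theorem 4.1.** *For every $k\ge3$ and every query without self-joins, guarantee $(1,k/(k-2))$ can be achieved deterministically with at most $k\,2^{m-\lfloor m/k\rfloor}$ counts, each of cost $O(|Q|)$.*

*Proof.* Divide the subgoals into groups $G_1,\dots,G_k$, each with at least $\lfloor m/k\rfloor$ members. For a set $S$ of subgoals, let $\partial_jS$ consist of the variables of $S\setminus G_j$ that are distinguished or occur outside $S\cup G_j$. This set depends only on $j$ and $S\setminus G_j$. The stated number of counts therefore gives all the values $c(\partial_jS)$.

Clearly $\partial_jS\subseteq\partial S$. Membership of a variable in $\partial S$ is witnessed by at most two subgoals, so the variable lies in $\partial_jS$ for at least $k-2$ indices $j$. Put $\hat c(S)=\max_jc(\partial_jS)$ and $\alpha=k/(k-2)$. By (1),
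$$\hat c(S)\le c(\partial S)\le\hat c(S)^\alpha.$$

Return the partition $\Pi$ that minimizes $\sum_{S\in\Pi}|\partial S|\hat c(S)$. By Lemma 2.1 this minimum is at most $\mathrm{OPT}$. Hence
$$\|\Pi\|\le\sum_{S\in\Pi}|\partial S|\hat c(S)^\alpha\le\Big(\sum_{S\in\Pi}|\partial S|\hat c(S)\Big)^\alpha\le\mathrm{OPT}^\alpha.\qquad\square$$

The saving is in oracle cost only, since the final minimization is exhaustive. For $\alpha=1+\delta$, the theorem gives base $2^{1-\Omega(\delta)}$. By Theorem 3.1 the base is at least $\beta(1+\delta,2)=2^{1-O(\delta\log(1/\delta))}$.

### 4.2 The threshold for snowflake queries

Theorem 3.1 applies only when $\alpha<\ell$. We show that at $\alpha=\ell$ the problem becomes easy, on arbitrary databases.

Call $Y_{i,j}$ *usable* if there are indices $j=j_0<\dots<j_r=\ell$, with $r\ge0$, such that $c(\{Y_{i,j_s},Y_{i,j_{s+1}}\})\le L$ for all $s<r$. A word is usable if all its variables are. The usable variables can be found with at most $n\ell^2$ counts.

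**Lemma 4.1.** *Suppose $\mathrm{OPT}\le L$ for $Q_{n,\ell}$.*

1. *Some usable word $T^*$ has $c(T^*)\le L$.*
2. *Every usable word $T$ has $c(T)\le L^n$.*
3. *Every usable word $T$ yields a viewset of size at most $n\,c(T)+2mL$.*

*Proof.* Take a partition with $\|\Pi\|\le L$. On each arm, mark the last variable and every variable whose two subgoals lie in different blocks. Let $T^*$ consist of the first marked variable of each arm. It lies in the boundary of the block of $f$, so $c(T^*)\le L$. Two consecutive marked variables lie in the boundary of the block containing the subgoals between them. Hence $T^*$ is usable.

Every usable variable $Y$ has $c(\{Y\})\le L$. For the last variable of an arm this holds because it lies in some boundary, and for the others it follows from the definition. This proves part 2.

For part 3, take the central block of $T$, and cut the rest of each arm at the indices that witness usability. □

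**Theorem 4.2.** *On snowflake queries $Q_{n,\ell}$, guarantee $(4m,\ell)$ can be achieved by counting and sampling, with cost and running time polynomial in $m$ and $\log L$.*

*Proof.* Give every usable variable a *load*, initially 0. Run at most $R_0=\lceil3\ell n^2\log L\rceil$ rounds of the following procedure.

1. Choose a usable variable of least load on each arm. Let $T$ be the resulting word.
2. If $c(T)\le2L^\ell$, return the viewset of Lemma 4.1(3).
3. Sample an answer $(x_1,\dots,x_n)$ of the query with head $T$ and the body of $Q_{n,\ell}$. For $0\le i\le n$, count the number $N_i$ of its answers that begin with $x_1,\dots,x_i$.
4. Add $w_i=\log(N_{i-1}/N_i)$ to the load of the variable chosen on arm $i$.

A returned viewset has size at most $2nL^\ell+2mL\le4mL^\ell$. Call a round *failed* if it reaches step 3, and let $R$ be the number of failed rounds. We bound $R$ by estimating the final total load $\Lambda$ of the word $T^*$ from Lemma 4.1.

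*Lower estimate.* In a failed round, the $w_i$ are nonnegative and sum to $\log c(T)>\ell\log L+1$. Each is at most $\Delta=n\log L$, by Lemma 4.1(2).

Only a least-loaded variable receives load, so the loads on one arm never differ by more than $\Delta$. The variable of $T^*$ on an arm therefore carries at least a $1/\ell$ share of the load of that arm, minus $\Delta$. Summing over the arms,
$$\Lambda\ge R(\log L+1/\ell)-n\Delta.$$

*Upper estimate.* Condition on the history up to step 3 of a failed round. Let $(X_1,\dots,X_n)$ be the random sample. The expectation of $w_i$ is the conditional entropy $H(X_i\mid X_1,\dots,X_{i-1})$.

Let $I$ be the set of arms on which $T$ agrees with $T^*$. Conditioning cannot increase entropy, so the expected load added to $T^*$ is
$$\sum_{i\in I}H(X_i\mid X_1,\dots,X_{i-1})\le H\big((X_i)_{i\in I}\big)\le\log c(T\cap T^*)\le\log L.$$
Whether a round fails is determined before its sample is drawn. Summing over the rounds gives $\mathbb E\Lambda\le\mathbb E[R]\log L$.

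Together the two estimates give $\mathbb E[R]\le\ell n\Delta\le R_0/3$. By Markov's inequality, all $R_0$ rounds fail with probability at most $1/3$.

Each round makes $O(n)$ calls of length $O(m)$. The loads are logarithms of rational numbers of polynomial length, so they can be compared exactly. □

By Theorems 3.1 and 4.2, for each fixed $\ell$ the least exponent achievable at polynomial cost is exactly $\ell$. Below this threshold, Theorem 3.1 is close to tight when the arms are long.

**Proposition 4.1.** *For every $\alpha\ge1$, guarantee $(3m,\alpha)$ on $Q_{n,\ell}$ can be achieved with at most $n\ell^{\lceil n/\alpha\rceil}+n\ell^2$ counts, each of cost $O(m)$.*

*Proof.* Arrange the arms in a cycle, and consider the $n$ windows of $w=\lceil n/\alpha\rceil$ consecutive arms. Obtain $c(P)$ for every pattern $P$ whose arms form a window. Choose a usable word $T$ whose restrictions to the windows all have count at most $L$. Such a word exists, because $T^*$ is one.

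Each arm lies in $w$ windows, so (1) gives $c(T)\le L^{n/w}\le L^\alpha$. Now apply Lemma 4.1(3). □

Since $\beta(\alpha,\ell)\ge\ell^{1/\alpha}/2$, for fixed $\alpha$ both bounds have the form $\ell^{(1/\alpha\pm o(1))n}$. Here the $o(1)$ term vanishes as first $n$ and then $\ell$ grows.

### 4.3 Reformulation in presence of dependencies

Referential integrity does not affect the results on snowflake queries. Call a unary inclusion dependency a *join inclusion* if it relates, in either direction, two attributes that hold the same variable in $Q_{n,\ell}$. Every union of pieces satisfies all join inclusions.

**Proposition 4.2.** *Let $\Sigma$ be a set of join inclusions. A rewriting that is equivalent to $Q_{n,\ell}$ under $\Sigma$ is equivalent to it on all databases. Hence the results above on snowflake queries also hold under $\Sigma$.*

*Proof.* Let $E$ be the expansion of the rewriting. The body of $Q_{n,\ell}$, read as a database, satisfies $\Sigma$. So there is a containment mapping $h:E\to Q_{n,\ell}$.

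For each subgoal $s$ of $E$, attach a fresh copy of the body of $Q_{n,\ell}$, identifying $h(s)$ with $s$. The resulting finite database satisfies $\Sigma$. Hence $Q_{n,\ell}$ has a satisfying assignment $g$ on it that returns the head of $E$. We show that $g$ uses only old atoms, that is, subgoals of $E$.

A new $f$-atom has an arm that consists entirely of new values, since $n\ge2$. That arm cannot reach the head of $E$, so $g$ sends $f$ to an old atom. Likewise, a new binary atom with an old first argument leads outward only to new values. By induction along each arm, $g$ uses only old atoms. It is thus a containment mapping from $Q_{n,\ell}$ to $E$. □

For other dependencies the partitions of Lemma 2.1 need not contain an optimal viewset. This is why Theorem 4.1 assumes that $\Sigma$ is empty.

**Example 4.1.** Take relations $a(X,Y,Z)$, $b(X,Y,Z)$ and $t(Y,Z)$. Let $\Sigma$ consist of the functional dependency $Y\to Z$ on $t$ and the inclusions
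$$r[Y,Z]\subseteq t[Y,Z],\qquad r[X,Z]\subseteq r[X,Y]\qquad\text{for }r\in\{a,b\}.$$
The query
$$q(X,X')\ \text{:-}\ a(X,Y,Z),\ b(X',Y,Z)$$
has no self-joins, and unchase leaves it unchanged.

Under $\Sigma$, the relation $t$ is a partial function. Let $A_x$ and $B_x$ be the sets of $Y$-values that occur with $x$ in $a$ and in $b$. They lie in the domain of $t$ and are closed under it. The query asks whether $A_x$ meets $B_{x'}$, which holds exactly when $t^s(A_x)$ meets $t^s(B_{x'})$. So, for every $s\ge2$, the two views
$$v_r(X,Y_s)\ \text{:-}\ r(X,Y_0,Y_1),\ t(Y_1,Y_2),\dots,t(Y_{s-1},Y_s)$$
give the equivalent rewriting $q(X,X')\ \text{:-}\ v_a(X,Y),v_b(X',Y)$.

Let $t(y)=\max(y-1,1)$ on $\{1,\dots,s\}$, and let $A_x=B_x=\{1,\dots,s\}$ for $1\le x\le s$. This database has size $\Theta(s^2)$, and the two views have total size $4s$.

Now consider views whose bodies are subsets of the two subgoals of the query. If the head contains $X$ or $X'$ together with a second variable, the view has at least $s(s-1)$ tuples. The remaining views do not determine the query. To see this, let $t$ be the identity on $\{1,2\}$ and let $A_x=\{x\}$ for $x=1,2$. Those views cannot distinguish $B_x=\{x\}$ from $B_x=\{3-x\}$.

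Every viewset in the search space of `cgalg` therefore has size $\Omega(s^2)$. In particular, the completeness claim of [CG05, Theorem 4.2] fails for this combination of dependencies. □

## 5 Conclusions; Future Work

For queries without self-joins, exact counts and samples of conjunctive queries cannot reduce the $2^m$ cost of reformulation by more than a polynomial factor. A constant factor of extra storage does not help either. Without dependencies, raising the storage limit to any fixed power above 1 lowers the base of the exponential. On snowflake joins with $\ell$ variables per arm, the cost becomes polynomial exactly at the power $\ell$.

Several questions remain open. Our bounds on the saving at exponent $1+\delta$ differ by a factor $\log(1/\delta)$. We do not know whether Theorem 4.2 can be achieved by counting alone. The simulation in Theorem 3.1 relies on the product structure of conjunctive queries, so an oracle for full relational algebra would need a different argument. Finally, Example 4.1 leaves open how to find small viewsets under functional dependencies combined with cyclic inclusion dependencies.
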